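\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal control of epidemics with incubation: a critical delay and a logarithmic law for recurrent lockdowns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the long-horizon behaviour of globally optimal non-pharmaceutical interventions for a delayed SIRS model with quadratic control cost and a small importation rate $\eps$. We assume that the generation-time kernel is log-concave (as it is for one discrete delay), that the control can suppress the epidemic, and that the weight on infections exceeds an explicit threshold. The sign of one explicit number separates two regimes; for a discrete delay, it defines a critical, possibly infinite, incubation period. In the first regime, optimal interventions are asymptotically constant. In the second, they asymptotically alternate between maximal lockdown and a fixed milder level, in phases whose lengths are explicit multiples of $\log(1/\eps)$. The proofs rest on an inequality for renewal equations with log-concave kernels: up to a constant factor, infections grow at least as the frozen growth rates predict and, unless the kernel is exponential, fluctuations of the transmission rate add to this growth.
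\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{D}{esigning} interventions for epidemic models with delays leads to nonconvex optimal control problems (OCPs) with an infinite-dimensional state. The minimum principle holds for such problems \cite{Boccia}. Katz, Cal\`a Campana and Giordano \cite{Katz} built on it an extended Sakawa-Shindo algorithm (ESSA; see also \cite{Sakawa}), applied it to epidemics with incubation, and left distributed delays to future work. However, first-order conditions do not tell whether a control is globally optimal, nor how a delay changes the shape of the optimum. The latter question matters in practice: short lockdown cycles timed to the latent period have been proposed in \cite{Karin,BarOn}, and the period of an on-off closure has been optimised in \cite{Hindes}. Delayed models with a capacity constraint are studied in \cite{Breda}.

Here, we optimise over all measurable controls for a nonlinear SIRS model with a discrete or distributed incubation delay and importation rate $\eps$ (Section~\ref{sec:model}). We assume a log-concave kernel, a control bound that allows suppression and a large enough weight on infections. In Section~\ref{sec:ineq}, we bound the growth of infections from below in terms of the frozen growth rates. In Section~\ref{sec:opt}, we obtain two regimes for small $\eps$ and long horizons. Either the optimal cost per unit time exceeds an explicit constant $c_*$ by a term of order $\sqrt\eps$, and constant controls achieve this order (Theorem~\ref{thm:sub}); or the excess is asymptotic to a positive multiple of $1/\log(1/\eps)$, and all optimal controls are asymptotically recurrent lockdowns with explicit levels and durations (Theorem~\ref{thm:super}). The second regime is impossible without delay, and it occurs although the control cost is strictly convex. In Section~\ref{sec:crit}, we compute the discrete delay at which it begins.

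The closest predecessor of our inequality that we know is \cite{CGP,CGL}: the Floquet exponent is at least the growth rate for the \emph{geometric mean} of the transmission rate. For log-concave kernels, we replace this by the \emph{mean of the growth rates}, which is strictly larger for nonconstant schedules, and we add a coercive remainder. The mean of the growth rates is known as the slow-switching limit, and expansions around it are given in \cite{MSS}; our bound holds at every switching speed. Its proof uses Jensen's inequality as in \cite{DV,CGP}, and produces a storage functional in the sense of \cite{Willems}. The new ingredient is a family of time changes indexed by quantiles of the generation time. Percus' formula for hard rods \cite{Percus} suggested the inequality to us in the case of one discrete delay. The idea of counting transition costs comes from the theory of phase mixtures \cite{Muller,AB}.

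\textbf{Notation.}
We write $x_+=\max\{x,0\}$, and $\delta_h$ is the Dirac measure at $h$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the control, the horizon $T$, the rate $\eps$ or the tolerance $\eta$ used in the proofs, unless a subscript says so.

\section{Optimal Control with an Incubation Delay}\label{sec:model}

Let $h>0$, let $\kappa$ be a probability measure on $[0,h]$, and write $I_\kappa(t)=\int I(t-\theta)\kappa(\dd\theta)$. The fractions of susceptible, infected and recovered individuals obey
\begin{equation}\label{eq:model}
\begin{cases}
\dot S=\mu-\varphi S+\sigma_RR-\mu S,\\
\dot I=\varphi\,(S+\theta_RR)-\gamma_0I-\mu I,\\
\dot R=\gamma_0I-\theta_R\varphi R-\sigma_RR-\mu R,
\end{cases}
\qquad \varphi=\beta(1-u)I_\kappa+\eps .
\end{equation}
Here $\beta,\gamma_0>0$, $\mu,\sigma_R\geq0$, $\theta_R\in[0,1]$, and $\eps\in(0,1]$ is the importation rate. We set $\gamma=\gamma_0+\mu$ and $\sigma=\sigma_R+\mu$, and require $\sigma>0$. The initial data are $I\equiv I_0>0$ on $[-h,0]$, $S(0)>0$ and $R(0)\geq0$, with $S(0)+I_0+R(0)=1$. For each measurable $u\colon[0,T]\to[0,u_{\max}]$, where $u_{\max}<1$, there is a unique solution; it is non-negative and $S+I+R\equiv1$. We consider the OCP
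\begin{equation}\label{eq:ocp}
J_*=\inf_uJ(u),\qquad J(u)=\int_0^T\big(wI(t)+u(t)^2\big)\dd t,
\end{equation}
and call $u$ \emph{nearly optimal} if $J(u)\leq J_*+1$.

\begin{remark}
For $\kappa=\delta_h$, system \eqref{eq:model} is the SIRV model of \cite{Katz} without vaccination, with equal birth and death rates, and with importation added. Minimisers of $J(u)+\frac12I(T)^2$, the cost used in \cite{Katz}, are nearly optimal.
\end{remark}

\begin{assumption}\label{as:lc}
The generation-time kernel $g(\tau)=\int_{[0,\tau]}\e^{-\gamma(\tau-\theta)}\kappa(\dd\theta)$, $\tau>0$, is log-concave.
\end{assumption}

This holds if $\kappa=\delta_h$. It also holds if $\kappa$ has a log-concave density, since convolution preserves log-concavity.

\begin{assumption}\label{as:umax}
The number $u_*=1-\gamma/\beta$ satisfies $0<u_*<u_{\max}<1$.
\end{assumption}

For any log-concave $g\geq0$ on $(0,\infty)$ with $0<\int g<\infty$, define
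\[
B(\rho)=\Big(\int_0^\infty g(\tau)\e^{-\rho\tau}\dd\tau\Big)^{-1},\qquad f_\rho(\tau)=B(\rho)g(\tau)\e^{-\rho\tau},\qquad m(\rho)=\int_0^\infty\tau f_\rho(\tau)\dd\tau .
\]
Integrable log-concave functions are bounded and decay exponentially. Hence, the first integral is finite on an open interval, which $B$ maps smoothly onto $(0,\infty)$, with $B'=Bm>0$. The inverse $r=B^{-1}$ is the \emph{frozen growth rate}: $r(b)$ is the growth rate of infections when the transmission rate is held at $b$. For the kernel of Assumption~\ref{as:lc}, $B(\rho)=(\rho+\gamma)/\int\e^{-\rho\theta}\kappa(\dd\theta)$ for $\rho>-\gamma$, whence
\begin{equation}\label{eq:L}
r(\gamma)=0,\qquad m(0)=\frac1\gamma+\int\theta\,\kappa(\dd\theta),\qquad 0<r'\leq L:=\int\e^{\gamma\theta}\kappa(\dd\theta).
\end{equation}

Write $b^u=\beta(1-u)$, $u_1=u_{\max}$ and $\rho_1=r(b^{u_1})<0$. The control cost of holding the growth rate at $\rho\in[\rho_1,r(\beta)]$ is $\chi(\rho)=(1-B(\rho)/\beta)^2$. Let $c_*$ and $-p$ be the value and a subgradient at $\rho=0$ of the convex envelope of $\chi$, and define
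\begin{equation}\label{eq:D}
\varpi(u)=u^2+p\,r(b^u)-c_*\geq0,\qquad D=u_{\max}^2-u_*^2-2u_*(1-u_*)\,m(0)\,|\rho_1| .
\end{equation}
The sign of $D$ separates the two regimes.

\begin{proposition}\label{prop:static}
Under Assumptions~\ref{as:lc} and~\ref{as:umax}, $p>0$ and the following hold.

(i) If $D\geq0$, then $c_*=u_*^2$. If $D>0$, then also $\varpi(u)\geq c|u-u_*|^2$.

(ii) If $D<0$, then $c_*<u_*^2$, $\kappa\neq\delta_0$, and $\varpi$ vanishes exactly at $u_1$ and at one point $u_2\in(0,u_*)$. Moreover, $\varpi(u)\geq c\min_j|u-u_j|^2$.
\end{proposition}
\begin{proof}
Let $v$ and $v_3$ be the second and third central moments of $f_\rho$, so that $m'=-v$ and $v'=-v_3$. Every log-concave density on $(0,\infty)$ satisfies $v\leq m^2$ \cite{BP} and $v_3\leq2v^{3/2}$ \cite{BE}. Therefore $B''=B(m^2-v)\geq0$ and
\[
(\log B')''=-v+v_3/m-v^2/m^2\leq-v(1-\sqrt v/m)^2\leq0 .
\]
Since $-\chi'=2(\beta-B)B'/\beta^2$, it follows that $(\log(-\chi'))''<0$ on $[\rho_1,r(\beta))$. Also $\chi'(r(\beta))=0$. Thus, for any $a>0$, the only possible local minimisers of $\chi(\rho)+a\rho$ are $\rho_1$ and one interior point, at which $\chi''>0$. Moreover, if $\rho$ is an interior critical point with $\chi''(\rho)\leq0$, then $\chi'+a>0$ on $[\rho_1,\rho)$.

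The convex hull of the zeros of $\chi(\rho)+p\rho-c_*$ contains $0$. This excludes $p\leq0$, for which the function is strictly decreasing. Hence, the interior local minimiser $\rho_2$ exists, is a zero, and satisfies $\rho_2\geq0$. Now put $p_0=-\chi'(0)=2u_*(1-u_*)m(0)$ and $\chi_0(\rho)=\chi(\rho)+p_0\rho-u_*^2$, so that $\chi_0(0)=\chi_0'(0)=0$ and $\chi_0(\rho_1)=D$. If $\rho_2=0$, then $p=p_0$, $c_*=u_*^2$ and $D\geq0$. Conversely, if $D\geq0$, then $\chi_0$ is not strictly increasing on $[\rho_1,0]$. So $\chi''(0)>0$ and $\min\chi_0=\min\{D,0\}=0$, which gives (i).

If $D<0$, then $\rho_2>0$. The zeros are therefore exactly $\rho_1$ and $\rho_2$, and $c_*<\chi(0)=u_*^2$. There is a local maximiser between them, whence $\chi'(\rho_1)+p>0$. Together with $\chi''(\rho_2)>0$, this gives the quadratic bound. Finally, $\kappa=\delta_0$ would make $\chi$ convex and $c_*=u_*^2$.
\end{proof}

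Our last assumption makes infections more costly than the immunity they provide is worth.

\begin{assumption}\label{as:w}
The weight in \eqref{eq:ocp} satisfies $w>w_*:=pL\beta(1+\gamma/\sigma)$.
\end{assumption}

\section{The Frozen-Rate Inequality}\label{sec:ineq}

Given $\ell>0$, we measure the fluctuations of a function $b$ on an interval $\mathcal I$ by
\[
E_{\mathcal I}(b)=\iint_{\{s,s'\in\mathcal I,\ |s-s'|\leq\ell\}}|b(s)-b(s')|^2\,\dd s\,\dd s' .
\]

\begin{theorem}\label{thm:frozen}
Let $g$ be any log-concave function on $(0,\infty)$ with $0<\int g<\infty$, and let $\gamma>0$ and $0<b_-<b_+$. There exist $C,\ell>0$ and $\delta\geq0$, depending only on these data, with the following property. Let $b\colon[0,T]\to[b_-,b_+]$ and $i\colon(-\infty,T]\to(0,\infty)$ be Borel functions such that $\log i$ is bounded, $i\geq1$ on $(-\infty,0)$, and
\begin{equation}\label{eq:renewal}
i(t)\geq b(t)\int_0^\infty g(\tau)i(t-\tau)\dd\tau\qquad\text{for a.e. }t\in[0,T].
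\end{equation}
Then
\begin{equation}\label{eq:frozen}
\log\int_0^\infty\e^{-\gamma\tau}i(T-\tau)\dd\tau\geq\int_0^Tr(b(t))\dd t+\delta E_{[0,T]}(b)-C .
\end{equation}
One can take $\delta>0$, unless $g$ is a multiple of an exponential on all of $(0,\infty)$.
\end{theorem}
\begin{proof}
Extend $b$ by $b_-$ to $t<0$. Put $\rho(t)=r(b(t))$ and $\rho_\pm=r(b_\pm)$. Let $(\tau_-,\tau_+)$ be the interior of the support of $g$, on which $g$ is positive and continuous.

\textbf{Step 1: Quantiles.}
Let $F_\rho$ be the distribution function with density $\tau f_\rho(\tau)/m(\rho)$. For $\tau\in(\tau_-,\tau_+)$ and $X$ with this distribution, $\partial_\rho F_\rho(\tau)=-\operatorname{Cov}(X,\mathbf 1_{X\leq\tau})>0$. Hence $Q(q,\rho)=F_\rho^{-1}(q)$ is continuously differentiable on $(0,1)\times[\rho_-,\rho_+]$, increasing in $q$ and decreasing in $\rho$. With $k=\partial_q\log Q=m/(Q^2f_\rho(Q))$, we have
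\begin{equation}\label{eq:quant}
\int_0^1\frac{m(\rho)}{Q(q,\rho)}\dd q=1,\qquad \log\big(g(Q)k\big)=\rho Q+\log\frac{m(\rho)}{B(\rho)Q^2}.
\end{equation}
Define the functions of time
\[
a_q(t)=Q(q,\rho(t)),\qquad k_q(t)=k(q,\rho(t)),\qquad G_q=\log\big(g(a_q)k_q\big),\qquad\Phi_q=\log(i\,a_q).
\]
Let $\underline a_q=Q(q,\rho_+)$, $\bar a_q=Q(q,\rho_-)$ and $N_q=1+|\log\underline a_q|+\bar a_q$. By \eqref{eq:quant}, $|\log a_q|+|G_q|\leq CN_q$. Both $N_q$ and $N_q/\underline a_q$ are integrable on $(0,1)$: substitute $q=F_{\rho_\pm}(\tau)$, recall that $f_{\rho_\pm}$ are bounded and decay exponentially, and use $\bar a_q/\underline a_q\leq\bar a_{1/2}/\underline a_q+\bar a_q/\underline a_{1/2}$. This justifies the integrations in $q$ below.

\textbf{Step 2: Time changes.}
Let $\nu_q(\dd s)=\dd s/a_q(s)$. For each $t$, define $s_q=s_q(t)<t$ by $\nu_q([s_q,t])=1$, and let $\langle\cdot\rangle$ be the average over $[s_q,t]$ with respect to $\nu_q$. Then $t-s_q=\langle a_q\rangle\in(\tau_-,\tau_+)$. Since $\partial_q(1/a_q)=-k_q/a_q$, the map $q\mapsto s_q$ is decreasing and locally bi-Lipschitz. Thus, for a.e.\ $q$, it is differentiable and $s_q$ is a Lebesgue point of $\rho(\cdot)$. Differentiating $\nu_q([s_q,t])=1$ at such a $q$ gives $-\partial_qs_q=a_q(s_q)\langle k_q\rangle$. The substitution $\tau=t-s_q$ in \eqref{eq:renewal} then yields
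\begin{equation}\label{eq:subst}
1\geq\int_0^1X_q\,\dd q,\qquad X_q=\frac{b(t)}{i(t)}\,g(\langle a_q\rangle)\,\langle k_q\rangle\,i(s_q)\,a_q(s_q).
\end{equation}

\textbf{Step 3: Storage functional.}
Define
\[
W_q(t)=\int_{s_q}^t\big(\Phi_q(s)+\nu_q([s_q,s])\,G_q(s)\big)\nu_q(\dd s).
\]
In the time variable $x=\int_0^t\dd\nu_q$, this is $\int_{x-1}^x(\Phi_q+(y-x+1)G_q)\dd y$. Hence $W_q$ is Lipschitz and, a.e.,
\[
a_q(t)\dot W_q(t)=\Phi_q(t)-\Phi_q(s_q)+G_q(t)-\langle G_q\rangle .
\]
The function $\Psi(a,k)=\log g(a)+\log k$ is concave, so $\Gamma_q(t):=\Psi(\langle a_q\rangle,\langle k_q\rangle)-\langle G_q\rangle\geq0$. By the second identity in \eqref{eq:quant},
\begin{align*}
\log\frac{a_q(t)X_q}{m(\rho(t))}&=\rho(t)a_q(t)-G_q(t)-\Phi_q(t)+\Phi_q(s_q)+\langle G_q\rangle+\Gamma_q(t)\\
&=a_q(t)\big(\rho(t)-\dot W_q(t)\big)+\Gamma_q(t).
\end{align*}
Integrate against the probability measure $m(\rho(t))\dd q/a_q(t)$. By Jensen's inequality and \eqref{eq:subst}, the result is non-positive. Dividing by $m(\rho(t))$ and integrating in $t$, we obtain
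\begin{equation}\label{eq:storage}
\int_0^1\big(W_q(T)-W_q(0)\big)\dd q\geq\int_0^T\rho(t)\dd t+\int_0^T\!\!\int_0^1\frac{\Gamma_q(t)}{a_q(t)}\dd q\,\dd t .
\end{equation}
Since $i\geq1$ for $t<0$, we have $W_q(0)\geq-CN_q$. At $t=T$, Jensen's inequality gives
\[
\langle\Phi_q\rangle\leq\log\int_{s_q}^Ti(s)\dd s\leq\gamma\bar a_q+\log\int_0^\infty\e^{-\gamma\tau}i(T-\tau)\dd\tau,
\]
and $W_q(T)\leq\langle\Phi_q\rangle+CN_q$. This proves \eqref{eq:frozen} with $\delta=0$.

\textbf{Step 4: Remainder.}
Assume that $g$ is not a multiple of an exponential. For $y=(Q,k)(q,\rho)$ and $y'=(Q,k)(q,\rho')$, let
$\Delta_q(\rho,\rho')=\Psi(\frac{y+y'}2)-\frac12(\Psi(y)+\Psi(y'))$. This is the sum of two non-negative terms, one from $\log g$ and one from $\log k$. We claim that, for some compact interval $\mathcal Q\subset(0,1)$,
\begin{equation}\label{eq:gap}
\int_{\mathcal Q}\Delta_q(\rho,\rho')\dd q\geq c(\rho'-\rho)^2\qquad\text{for }\rho_-\leq\rho<\rho'\leq\rho_+ .
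\end{equation}

Suppose first that $V=-\log g$ is not affine on $(\tau_-,\tau_+)$. Then the measure $V''$ charges a compact interval $\mathcal K\subset(\tau_-,\tau_+)$. Let $\mathcal Q$ contain $F_\rho(\mathcal K)$ for all $\rho\in[\rho_-,\rho_+]$. The first term of $\Delta_q$ equals
\[
\frac12\int\big(\min\{Q(q,\rho)-\tau,\ \tau-Q(q,\rho')\}\big)_+V''(\dd\tau).
\]
The densities of the $F_\rho$ are uniformly bounded, so the integrand is at least $c(\min\{q-F_\rho(\tau),F_{\rho'}(\tau)-q\})_+$. For $\tau\in\mathcal K$, its integral over $\mathcal Q$ is at least $c(F_{\rho'}(\tau)-F_\rho(\tau))^2$. As $\partial_\rho F_\rho\geq c$ on $\mathcal K$, \eqref{eq:gap} follows.

Suppose instead that $V$ is affine. Then one endpoint $\tau_0\in\{\tau_-,\tau_+\}$ lies in $(0,\infty)$, and the densities of the $F_\rho$ are bounded below near it. As $q$ tends to the corresponding end of $(0,1)$, we have $Q\to\tau_0$ and $\partial_\rho Q=-\partial_\rho F/\partial_\tau F\to0$, uniformly in $\rho$. By \eqref{eq:quant}, $\partial_\rho\log k$ tends uniformly to $\tau_0+m'/m-m=\tau_0-\int\tau\,\dd F_\rho(\tau)$, which never vanishes. So $|\partial_\rho\log k|\geq c$ on $\mathcal Q\times[\rho_-,\rho_+]$ for a suitable $\mathcal Q$. The second term of $\Delta_q$ is $\log\cosh\big(\frac12\log\frac{k(q,\rho)}{k(q,\rho')}\big)$, and \eqref{eq:gap} follows again.

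By concavity of $\Psi$,
$\Gamma_q(t)\geq\iint_{[s_q,t]^2}\Delta_q(\rho(s),\rho(s'))\,\nu_q(\dd s)\nu_q(\dd s')$.
Choose $\ell>0$ such that $2\ell\leq a_q\leq C$ for $q\in\mathcal Q$. Then $[s_q,t]\supseteq[t-2\ell,t]$ for these $q$, and \eqref{eq:gap} gives
\[
\int_0^1\frac{\Gamma_q(t)}{a_q(t)}\dd q\geq c\iint_{[t-2\ell,t]^2}|b(s)-b(s')|^2\dd s\,\dd s' .
\]
In \eqref{eq:storage}, each pair $s,s'\in[0,T-\ell]$ with $|s-s'|\leq\ell$ is thus counted for a time at least $\ell$. The remaining pairs contribute at most $C$ to $E_{[0,T]}(b)$.
\end{proof}

We apply Theorem~\ref{thm:frozen} to the linear delay equation
\begin{equation}\label{eq:lin}
\dot Y=b(t)Y_\kappa-\gamma Y,\qquad b(t)\in[b_-,b_+].
\end{equation}
Since $b\geq0$, the usual comparison principle holds for \eqref{eq:lin}, also with a forcing term. The \emph{history} of $Y$ at time $s$ is $\theta\mapsto Y(s+\theta)$, $\theta\in[-h,0]$. We call it \emph{regular} if it is positive and continuous and $\e^{\gamma\theta}Y(s+\theta)$ is non-decreasing. Regularity is preserved by \eqref{eq:lin} and implies $Y_\kappa\leq LY$, so that $|\dot Y/Y|\leq C$.

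\begin{proposition}\label{prop:lin}
Let $Y$ solve \eqref{eq:lin} from a regular history at time $s$.

(i) If $\tilde Y$ solves \eqref{eq:lin} with coefficient $\tilde b$ from the same history, then $\tilde Y(t)\leq Y(t)\exp(L\int_s^t(\tilde b-b)_+)$.

(ii) If $b\equiv B(\rho)$, the range of $\e^{-\rho t}Y(t)$ on $[s,s+h]$ is contained in its range on $[s-h,s]$, and is at most $1-\e^{-(\gamma+\rho)h}$ times as long.
\end{proposition}
\begin{proof}
(i) Let $H(t)$ be the exponential factor, with $H=1$ before $s$. Since $H$ is non-decreasing, $z=HY$ satisfies
$\dot z+\gamma z=H(bY_\kappa+L(\tilde b-b)_+Y)\geq\tilde bHY_\kappa\geq\tilde bz_\kappa$. The claim follows by comparison.

(ii) The function $y=\e^{-\rho t}Y$ solves $\dot y=(\gamma+\rho)(y_{\tilde\kappa}-y)$, where $\tilde\kappa$ is the probability measure proportional to $\e^{-\rho\theta}\kappa(\dd\theta)$. By comparison, $y$ stays in its initial range $[y_-,y_+]$. Hence, both $y_+-y$ and $y-y_-$ remain, on $[s,s+h]$, at least $\e^{-(\gamma+\rho)h}$ times their values at $s$.
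\end{proof}

\begin{corollary}\label{cor:dde}
Under Assumption~\ref{as:lc}, positive solutions of \eqref{eq:lin} satisfy, for $s\leq t$,
\begin{align}
\log Y(t)&\geq\log\min_{[s-h,s]}Y+\int_s^tr(b)+\delta E_{[s,t]}(b)-C,\label{eq:dde}\\
\log Y(t)&\geq\log\min_{[s-h,s]}Y+\int_s^tr(b)-\gamma h,\label{eq:dde2}
\end{align}
where $\delta>0$ if $\kappa\neq\delta_0$.
\end{corollary}
\begin{proof}
Take $s=0$. For \eqref{eq:dde}, by comparison and scaling we may assume $Y\equiv1/\gamma$ on $(-\infty,0]$. Put $i=1$ for $t<0$ and $i=bY_\kappa$ for $t\geq0$. Then $Y(t)=\int_0^\infty\e^{-\gamma\tau}i(t-\tau)\dd\tau$ and $Y_\kappa=g*i$, so Theorem~\ref{thm:frozen} applies. The kernel is exponential only if $\kappa=\delta_0$.

For \eqref{eq:dde2}, extend $b|_{[0,t)}$ periodically and let $Z$ be the solution with history $\e^{-\gamma\theta}$. By regularity, $Z(t+\theta)\leq Z(t)\e^{-\gamma\theta}$, whence $Z(nt)\leq Z(t)^n$. Applying \eqref{eq:dde} on $[0,nt]$ and letting $n\to\infty$ gives $\log Z(t)\geq\int_0^tr(b)$. Finally, $Y\geq Z\,\e^{-\gamma h}\min_{[-h,0]}Y$.
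\end{proof}

By Proposition~\ref{prop:lin}(ii), a piecewise constant $b$ with $n$ jumps and a constant history give $\log(Y(t)/Y(0))\leq\int_0^tr(b)+C(n+1)$. Therefore, for prescribed time shares of finitely many transmission levels, the least long-run growth rate is approached by switching slowly.

\begin{remark}\label{rem:two}
Assumption~\ref{as:lc} cannot be dropped from Corollary~\ref{cor:dde}. Let $\kappa=\frac12(\delta_\tau+\delta_{3\tau})$ with $\tau$ large, and let $\psi(t)=\sin(\pi t/\tau)$. The periodic function $Y=\e^{\psi/2}$ solves \eqref{eq:lin} with $b=(\gamma+\dot\psi/2)\e^\psi>0$. As $\tau\to\infty$, $\tau r(b(t))$ approaches, uniformly in $t$, the solution $x$ of $2x=\psi(t)+\log\cosh x$, whose time average is a positive constant. So $\int_0^tr(b)\to\infty$ while $Y$ stays bounded.
\end{remark}

\section{Structure of Globally Optimal Interventions}\label{sec:opt}

Assumptions~\ref{as:lc}--\ref{as:w} hold throughout this section. For a solution of \eqref{eq:model}, define the effective transmission rate and the \emph{action}
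\[
b=\Big(b^u+\frac\eps{I_\kappa}\Big)(S+\theta_RR),\qquad
\mathcal A(s,t)=\int_s^t\big(u^2-c_*+pL\beta(I+R)\big)+p\log\frac{I(t)}{I(s)} .
\]
The action is additive over consecutive intervals.

\begin{proposition}\label{prop:diss}
For every control, $c\eps\leq I\leq1$, and $I$ solves \eqref{eq:lin} with bounds $b_\pm$ independent of $u$, $T$ and $\eps$. Moreover,
\begin{gather}
(b^u-b)_+\leq\beta(I+R),\qquad|b-b^u|\leq\beta(I+R)+\eps/I_\kappa,\label{eq:bb}\\
\mathcal A(s,t)\geq-C,\qquad J(u)-c_*T\geq\mathcal A(0,T)-C,\label{eq:action}\\
J(u)-c_*T\geq c\int_0^T\Big(\varpi(u)+I+R+\frac\eps{I_\kappa}\Big)\dd t+p\delta E_{[0,T]}(b)-C.\label{eq:master}
\end{gather}
\end{proposition}
\begin{proof}
Since $\varphi\leq\beta+1$, we have $\dot I\leq(\beta+1)(1-I)-\gamma I$, so $I\leq\bar I$ for a constant $\bar I<1$. Then $\dot S\geq\sigma(1-\bar I)-(\sigma+\beta+1)S$, so $S\geq c$. In turn, $\dot I\geq c\eps-\gamma I$ gives $I\geq c\eps$. This bounds $b$ above and below; we take $[b_-,b_+]$ to contain $[b^{u_1},\beta]$ as well. The inequalities $0\leq1-S-\theta_RR\leq I+R$ give \eqref{eq:bb} and, with \eqref{eq:L},
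\begin{equation}\label{eq:rb}
r(b)\geq r\big(b^u(S+\theta_RR)\big)+c\eps/I_\kappa\geq r(b^u)-L\beta(I+R)+c\eps/I_\kappa .
\end{equation}
The constant history is regular, so $\min_{[s-h,s]}I\geq cI(s)$. Thus \eqref{eq:dde} and \eqref{eq:rb} yield
\[
\mathcal A(s,t)\geq\int_s^t\big(\varpi(u)+c\eps/I_\kappa\big)+p\delta E_{[s,t]}(b)-C .
\]
Integrating $\dot R\leq\gamma I-\sigma R$ gives $\sigma\int_0^TR\leq R(0)+\gamma\int_0^TI$. Since $I(T)\leq1$, we get $J(u)-c_*T\geq\mathcal A(0,T)+(w-w_*)\int_0^TI-C$. These three estimates prove \eqref{eq:action} and \eqref{eq:master}.
\end{proof}

\begin{remark}
Using \eqref{eq:dde2} in place of \eqref{eq:dde}, the same proof gives
\[
J_*\geq c_*T-p\big(\gamma h+\log(1/I_0)+L\beta R(0)/\sigma\big).
\]
This provides a computable bound on the global optimality gap of any control, such as an ESSA iterate.
\end{remark}

When $D\geq0$, a constant intervention achieves the optimal order.

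\begin{theorem}\label{thm:sub}
Let Assumptions~\ref{as:lc}--\ref{as:w} hold and $D\geq0$. For all small $\eps$ and all $T\geq1/\eps$,
\[
c\sqrt\eps\leq J_*/T-u_*^2\leq C\sqrt\eps ,
\]
and $u\equiv u_*+\sqrt\eps$ achieves the upper bound. If $D>0$, every nearly optimal control satisfies $\frac1T\int_0^T|u-u_*|^2\dd t\leq C\sqrt\eps$.
\end{theorem}
\begin{proof}
We have $\int_0^TI_\kappa\leq\int_0^TI+h$ and $I_\kappa+\eps/I_\kappa\geq2\sqrt\eps$. Since $T\sqrt\eps\geq\eps^{-1/2}$, the lower bound follows from \eqref{eq:master}. For the constant control, $\dot I\leq(\gamma-\beta\sqrt\eps)I_\kappa-\gamma I+\eps$. Integration gives $\beta\sqrt\eps\int_0^TI\leq1+\gamma h+\eps T\leq C\eps T$, whence the upper bound. The last claim follows from \eqref{eq:master} and Proposition~\ref{prop:static}(i).
\end{proof}

In the rest of the section, $D<0$, so that $\delta>0$. With $u_1,u_2$ as in Proposition~\ref{prop:static}(ii), set
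\[
b_j=b^{u_j},\qquad\rho_j=r(b_j),\qquad P=\frac1{|\rho_1|}+\frac1{\rho_2},\qquad\Lambda=\log\frac1\eps .
\]
Then $\rho_1<0<\rho_2$ and $u_j^2-c_*=-p\rho_j$. With $d(b)=\min_j|b-b_j|$, we have $\varpi(u)\geq c\,d(b^u)^2$. For any bounded $b$ on an interval $\mathcal I$ of length $M$,
\begin{equation}\label{eq:poinc}
\min_j\int_{\mathcal I}|b-b_j|^2\leq C_M\Big(E_{\mathcal I}(b)+\int_{\mathcal I}d(b)^2\Big).
\end{equation}
Indeed, if $b_{\mathcal I}$ is the mean of $b$, the left-hand side equals $\int_{\mathcal I}|b-b_{\mathcal I}|^2+Md(b_{\mathcal I})^2\leq3\int_{\mathcal I}|b-b_{\mathcal I}|^2+2\int_{\mathcal I}d(b)^2$. To bound $\int_{\mathcal I}|b-b_{\mathcal I}|^2$ by $C_ME_{\mathcal I}(b)$, cut $\mathcal I$ into equal pieces of length at most $\ell/2$ and compare the means on neighbouring pieces.

We now assign a cost to a change of level. For $\{j,l\}=\{1,2\}$, a \emph{transition} from $j$ to $l$ is any admissible control $u$ on a finite interval $[0,\tau]$. Let $Y$ solve \eqref{eq:lin} with coefficient $b^u$ from the history $\e^{\rho_j\theta}$. The \emph{gain} and the \emph{cost} of the transition are
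\[
\mathcal G=\log\max_{\theta\in[-h,0]}Y(\tau+\theta)\e^{-\rho_l\theta}
\qquad\text{and}\qquad\int_0^\tau(u^2-c_*)\dd t+p\,\mathcal G .
\]
By comparison, the transition maps any history below $A\e^{\rho_j\theta}$ to a history below $A\e^{\mathcal G}\e^{\rho_l\theta}$. Let $K_{jl}$ be the infimum of the costs, which is finite by \eqref{eq:dde}, and let $K=K_{12}+K_{21}$. This constant depends only on $\beta$, $\gamma$, $\kappa$ and $u_{\max}$.

\begin{proposition}\label{prop:K}
It holds that $K>0$.
\end{proposition}
\begin{proof}
Choose transitions with costs at most $K_{jl}+\eta$. Repeat periodically the following control: $u_1$ for time $\ell$, the transition from $1$ to $2$, $u_2$ for time $\ell$, and the transition from $2$ to $1$. Let $Y$ solve \eqref{eq:lin} with coefficient $b^u$ from the history $\e^{\rho_1\theta}$, and let $t$ be the end of the $n$-th period. By comparison and \eqref{eq:dde},
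\[
n(K+2\eta)\geq\int_0^t(u^2-c_*)+p\log Y(t)\geq c\int_0^td(b^u)^2+p\delta E_{[0,t]}(b^u)-C .
\]
By continuity, each period contains an interval of length $\ell$ on which $b^u$ has mean $(b_1+b_2)/2$. On it, the left-hand side of \eqref{eq:poinc} is at least $\ell(b_2-b_1)^2/4$. Hence $n(K+2\eta)\geq cn-C$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

Since changes of level are costly, it pays to make each phase as long as importation allows.

\begin{proposition}\label{prop:upper}
If $\eps\to0$ and $T/\Lambda\to\infty$, then $J_*\leq c_*T+(K+o(1))\,T/(P\Lambda)$.
\end{proposition}
\begin{proof}
We have $\dot I\leq b^uI_\kappa-\gamma I+\eps$. Suppose that $Y$ solves \eqref{eq:lin} with coefficient $b^u$, and that its history at time $s$ dominates that of $I$. Then
\begin{equation}\label{eq:import}
I(t)\leq Y(t)\Big(1+\eps\int_s^t\frac1Y\Big),
\end{equation}
because the right-hand side is a supersolution.

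Fix $\eta\in(0,\frac12)$, and choose transitions with costs at most $K_{jl}+\eta$ and gains $\mathcal G_{jl}$. For large $z$, a \emph{cycle of depth $z$} consists of $u_1$ for time $z/|\rho_1|$, the transition from $1$ to $2$, $u_2$ for time $(z-\mathcal G_{12}-\mathcal G_{21}-\eta)/\rho_2$, and the transition from $2$ to $1$. Its length is $Pz$ plus a constant. Since $u_j^2-c_*=-p\rho_j$, the integral of $u^2-c_*$ over a cycle is at most $K+(2+p)\eta$.

Let $Y$ start a cycle with the history $A\e^{\rho_1\theta}$. It ends with a history below $A\e^{-\eta}\e^{\rho_1\theta}$. Up to factors depending only on $\eta$, it decreases exponentially from $A$ to $A\e^{-z}$ and then increases exponentially back to $A$. Hence, over the cycle,
\[
\int Y\leq C_\eta A,\qquad\eps\int\frac1Y\leq C_\eta A^{-1}\e^{z-\Lambda}.
\]
Fix $A\in(0,I_0)$ with $wC_\eta A\leq\eta$. If $z\leq\Lambda-\sqrt\Lambda$ and $\eps$ is small, the bracket in \eqref{eq:import} is at most $\e^\eta$. So, if the history of $I$ is below $A\e^{\rho_1\theta}$ at the start of a cycle, the same holds at its end, and $\int wI\leq2\eta$ over the cycle.

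Begin with $u=u_1$ until the time $\tau_0$ at which $I_0\e^{\rho_1\tau_0}=A/2$. By \eqref{eq:import} with $Y=I_0\e^{\rho_1t}$, the history of $I$ at $\tau_0$ is below $A\e^{\rho_1\theta}$ for small $\eps$. Let $n$ be the least number of cycles of depth $\Lambda-\sqrt\Lambda$ that cover $[\tau_0,T]$, and reduce their common depth so that they fit exactly. Then $n=(1+o(1))T/(P\Lambda)\to\infty$, the depth is still $(1+o(1))\Lambda$, and $J(u)\leq c_*T+n(K+C\eta)+C_\eta$. As $\eta$ is arbitrary, the claim follows.
\end{proof}

We can now prove the main result: this cost is asymptotically optimal, and every nearly optimal control has the same shape.

\begin{theorem}\label{thm:super}
Let Assumptions~\ref{as:lc}--\ref{as:w} hold and $D<0$. Let $\eps\to0$ and $T/\log(1/\eps)\to\infty$, with all other data fixed. Then
\begin{equation}\label{eq:value}
\frac{J_*}T=c_*+\frac{K+o(1)}{P\log(1/\eps)},\qquad\text{where }c_*<u_*^2\text{ and }K>0 .
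\end{equation}
Moreover, for any choice of nearly optimal controls $u$, the horizon can be split into consecutive phases of lengths $T_1,\dots,T_N$, with labels $j_1,\dots,j_N$ alternating between $1$ and $2$, such that
\begin{equation}\label{eq:shape}
\int_0^T|u-\bar u|\dd t=o(T),\qquad\sum_{n=1}^N\Big|T_n-\frac{\log(1/\eps)}{|\rho_{j_n}|}\Big|=o(T).
\end{equation}
Here $\bar u$ is the control equal to $u_{j_n}$ on the $n$-th phase.
\end{theorem}
\begin{proof}
Let $u$ be nearly optimal. By \eqref{eq:master}, Proposition~\ref{prop:upper} and \eqref{eq:bb},
\begin{equation}\label{eq:apriori}
\int_0^T\big(|b-b^u|+d(b)^2\big)\dd t+E_{[0,T]}(b)\leq CT/\Lambda .
\end{equation}
Fix a small $\eta>0$, with $8p\eta<K$.

\textbf{Step 1: Phases.}
Cut $[0,T]$ into blocks of length $M$, with a possible shorter one at the end. Call a full block \emph{$j$-good} if $\int|b-b_j|\leq\eta/(4L)$ over it. We can choose $M\geq1$, depending only on $\eta$ and the fixed data, such that no block is good for both labels and, at the right endpoint $t$ of a $j$-good block,
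\begin{equation}\label{eq:marker}
|\log I(t+\theta)-\log I(t)-\rho_j\theta|\leq\eta,\qquad\theta\in[-h,0].
\end{equation}
Indeed, let $Y$ solve \eqref{eq:lin} with coefficient $b_j$ from the history of $I$ at the start of the block. The ratio of the maximum to the minimum of this history is at most $C$. So, by Proposition~\ref{prop:lin}(ii), $\log Y(t)-\rho_jt$ varies by at most $\eta/2$ over the last $h$ time units of the block, if $M$ is large. By Proposition~\ref{prop:lin}(i), $|\log I-\log Y|\leq\eta/4$ on the block. This gives \eqref{eq:marker}.

By \eqref{eq:poinc}, \eqref{eq:apriori} and the Cauchy-Schwarz inequality, at most $C_\eta T/\Lambda=o(T)$ blocks are not good. Give each of them the label of a nearest good block. The phases are the maximal runs of blocks with equal labels; each contains a good block. By construction and \eqref{eq:apriori},
\begin{equation}\label{eq:close}
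\int_0^T\big(|b-b^{\bar u}|+|u-\bar u|\big)\dd t\leq C\eta T+o(T).
\end{equation}

\textbf{Step 2: Cost of the phases.}
In each phase, mark the right endpoint of one good block. Let $s<t$ be consecutive marked times, with labels $j$ and $l$, and regard $u|_{[s,t]}$ as a transition from $j$ to $l$. Let $Y$ solve \eqref{eq:lin} with coefficient $b^u$ from the history $\e^{\rho_j\theta}$ at time $s$. By \eqref{eq:marker} at $s$, comparison, Proposition~\ref{prop:lin}(i) and \eqref{eq:bb},
\[
\e^{-\eta}I(s)\,Y\leq I\exp\Big(L\beta\int_s^t(I+R)\Big)\qquad\text{on }[s-h,t].
\]
By \eqref{eq:marker} at $t$, the gain is therefore at most $2\eta+\log(I(t)/I(s))+L\beta\int_s^t(I+R)$. Hence $\mathcal A(s,t)\geq K_{jl}-2p\eta$. Summing, and using \eqref{eq:action} before the first and after the last marked time, we obtain
\begin{equation}\label{eq:count}
J(u)-c_*T\geq N(K/2-2p\eta)-C .
\end{equation}
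Together with Propositions~\ref{prop:K} and~\ref{prop:upper}, this gives
\begin{equation}\label{eq:Nup}
NP\Lambda/2\leq(1+C\eta+o(1))\,T .
\end{equation}

\textbf{Step 3: Length of the phases.}
By Proposition~\ref{prop:lin}, the increment of $\log I$ over the $n$-th phase differs from $\rho_{j_n}T_n$ by at most $C+L\int|b-b^{\bar u}|$, where the integral is over that phase. Since $c\eps\leq I\leq1$, the increment has absolute value at most $\Lambda+C$. Put $T_n^*=\Lambda/|\rho_{j_n}|$. As $N=o(T)$ by \eqref{eq:Nup}, we deduce from \eqref{eq:close} that
\begin{equation}\label{eq:long}
\sum_{n=1}^N(T_n-T_n^*)_+\leq C\eta T+o(T).
\end{equation}
The labels alternate and $\Lambda=o(T)$, so $\sum_nT_n^*=NP\Lambda/2+o(T)$, while $\sum_nT_n=T$. Thus \eqref{eq:long} gives $NP\Lambda/2\geq(1-C\eta-o(1))T$. By \eqref{eq:count}, $J(u)-c_*T\geq(K-C\eta-o(1))T/(P\Lambda)$. Since $\eta$ is arbitrary, this and Proposition~\ref{prop:upper} prove \eqref{eq:value}. Finally, by \eqref{eq:Nup} and \eqref{eq:long},
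\[
\sum_n|T_n-T_n^*|=2\sum_n(T_n-T_n^*)_++\sum_nT_n^*-T\leq C\eta T+o(T).
\]
Letting $\eta\to0$ slowly enough here and in \eqref{eq:close} yields \eqref{eq:shape}.
\end{proof}

\section{The Critical Incubation Period}\label{sec:crit}

For one discrete delay, the sign of $D$ is decided by a threshold on $h$.

\begin{corollary}\label{cor:crit}
Let $\kappa=\delta_h$ and let Assumption~\ref{as:umax} hold. Put $\mathcal R=\beta(1-u_{\max})/\gamma\in(0,1)$ and $y_*=(1-\mathcal R)(u_{\max}+u_*)/(2u_*)$. If $y_*+\log\mathcal R\geq0$, then $D>0$ for every $h$. Otherwise, let $x_*\in(0,1)$ solve $x_*+\log(1-x_*)=y_*+\log\mathcal R$, and set
\[
h_*=\frac1\gamma\Big(\frac{y_*}{x_*}-1\Big).
\]
Then $h_*>0$, $D>0$ for $h<h_*$, and $D<0$ for $h>h_*$. The second case occurs for all $u_{\max}$ close to $1$, and $h_*\to1/(2(\beta-\gamma))$ as $u_{\max}\to1$.
\end{corollary}
\begin{proof}
The number $x=|\rho_1|/\gamma$ solves $(1-x)\e^{-\gamma hx}=\mathcal R$. It decreases strictly from $1-\mathcal R$ to $0$ as $h$ goes from $0$ to $\infty$. Hence
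\[
y:=m(0)|\rho_1|=(1+\gamma h)x=x+\log(1-x)-\log\mathcal R
\]
increases strictly from $1-\mathcal R<y_*$ to $-\log\mathcal R$. By \eqref{eq:D}, $D=2u_*(1-u_*)(y_*-y)$, which gives the threshold. As $u_{\max}\to1$, we have $\mathcal R\to0$, $y_*\to(1+u_*)/(2u_*)$ and $x_*\to1$. So $h_*\to(1-u_*)/(2\gamma u_*)=1/(2(\beta-\gamma))$.
\end{proof}

As an illustration, take $\beta=1$, $\gamma=1/6$, $\sigma=1/500$, $h=5$ days and $w=10^4$, as in \cite{Katz} with births and deaths neglected. We raise the control bound to $u_{\max}=0.9$, so that suppression is possible without vaccination. Then $h_*\approx0.66$ days, well below the incubation period, and $w_*\approx7\cdot10^2<w$, so Theorem~\ref{thm:super} applies. In its limit, optimal controls alternate between $u_1=0.9$, for about $23\log(1/\eps)$ days, and $u_2\approx0.33$, for about $6.7\log(1/\eps)$ days. Their cost per unit time tends to $c_*\approx0.654$, whereas the weakest constant intervention that prevents growth costs $u_*^2\approx0.694$. These figures describe the limit, and are not error estimates for a given $\eps$ and $T$.

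\section{Conclusions}

For log-concave kernels, suppressible epidemics and a large weight on infections, we have described the global minimisers of a delayed SIRS control problem with small importation and long horizon. The delay makes the frozen growth rate concave in the transmission rate. When this concavity outweighs the convexity of the control cost, in the sense that $D<0$, recurrent lockdowns are optimal. Their period grows like $\log(1/\eps)$, and timing the cycles to the latent period does not lower the long-run growth rate below that of slow alternation. Our results do not cover vaccination as a second control or weights $w\leq w_*$, and they do not show that ESSA reaches the global optimum. The case of several discrete delays also remains open; by Remark~\ref{rem:two}, timing can help there.

\end{document}
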